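# On the cost of making a learned logic program reusable

Claude

*Autonomous unpublished manuscript*

## Abstract

In Krishna Rao's framework for incremental learning, a program learned from examples becomes background knowledge for the next learning task. Background knowledge consists of functions, so the learned program must be single-valued, even on inputs that the examples never exhibit. In this paper, we study the cost of this requirement for hierarchical programs with at most $k$ clauses, clause length at most $l$ and at most $m$ variable occurrences in a head, over regular background knowledge. Accuracy and confidence are fixed, and $n$ bounds the size of the examples.

Without the requirement, $O(\log n)$ examples and $k$ clauses suffice in polynomial time. We give a polynomial-time learner whose output is reusable whenever the target is, using $n^{O(k(l+m))}$ examples and clauses. Our main result is that this exponent is optimal up to a constant factor, provided that $\mathrm{UP}\not\subseteq\mathrm{P/poly}$ and that $k,l,m$ exceed certain absolute constants. The lower bound holds for infinitely many $n$. It applies with empty background knowledge, to all polynomial-time evaluable hypotheses, and even if polynomially many values per input are tolerated. Under the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, single-valued hypotheses still require $n^{1-\eta}$ examples infinitely often, for every $\eta>0$.

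## 1. Introduction

Krishna Rao [14] proposed to learn logic programs one predicate at a time. The predicates known so far are turned into functions, presented by a confluent and terminating rewrite system. A program for a new predicate is learned with the help of these functions, and is then added to the background knowledge. The main theorem of [14] concerns a single such lesson: if the background knowledge $\mathscr B$ is *regular*, then a consistent program in the class $\mathtt{Hier}(\mathscr B,k,l,m)$ can be found in polynomial time.

A consistent program, however, need not be fit for the next lesson. The introduction of [14] illustrates the learning of multiplication with the positive examples $0\cdot1=0$, $0\cdot2=0$, $1\cdot2=2$, $2\cdot2=4$ and the negative example $2\cdot2=3$. These are consistent with the hierarchical program

$$\mathtt{mult}(X,Y,\mathtt{add}(Z,Z))\leftarrow$$

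which says only that the third argument is even. Read as the definition of a function, it equates $0$ with $2$.

More examples would remove this particular program. But an accurate hypothesis may still misbehave where the distribution has no mass, and one input with two values destroys confluence. We therefore ask whether the learning theorem of [14] can be strengthened so that *the output is reusable as background knowledge whenever the target is*.

The following table gives our answer for fixed accuracy and confidence and examples of size at most $n$.

| Output | Computation | Examples | Clauses |
|---|---|---|---|
| accurate | polynomial time | $O(\log n)$ | $k$ |
| accurate and reusable | unrestricted | $O(\log n)$ | $k$ |
| accurate and reusable | polynomial time | $n^{\Theta(k(l+m))}$ | $n^{\Theta(k(l+m))}$ |

The upper bounds in the last row are unconditional (Theorem 1). The lower bounds assume $\mathrm{UP}\not\subseteq\mathrm{P/poly}$ and sufficiently large constants $k,l,m$, and hold for infinitely many $n$ (Theorem 2 and Corollary 1). Here UP is the class of languages with a polynomial-time verifier that accepts at most one witness per instance. The assumption is a worst-case one. It holds, for instance, if factoring has no polynomial-size circuits.

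The algorithm of [14] searches through $n^{O(k(l+m))}$ programs and returns one of them. Our lower bound says that a learner which guarantees reuse incurs an exponent of the same order in its data and in its output. In particular, it cannot return programs with any bounded number of clauses of bounded length and bounded head-variable count.

### 1.1. Related works

Hierarchical programs extend the hereditary programs of Miyano et al. [15] and the innermost simple programs of Yamamoto [21]. Cohen [6] showed that several other classes of recursive programs are hard to learn at all. Our lower bounds concern a class that is easy to learn.

Computational limits are known to increase the number of examples needed in PAC learning [7, 3], and also the size of the hypothesis [10]. The difficulty of making a relation single-valued has been studied in complexity theory [11, 8]. We compare our results with these in Section 6.

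Our upper bound adapts the idea of intersecting all surviving candidates, which underlies learning with one-sided error [16] and reliable learning [19]. The lower bound uses three further ideas from the literature:

- the minimax argument of Impagliazzo and Nisan [13];
- Blum's Hamiltonicity protocol [4], used in the manner of Feige and Shamir [9];
- a family of functions with one hidden exceptional member, as in the all-but-one functions of Peikert and Waters [18].

Section 2 fixes the notation. Section 3 defines reusable programs and shows how to learn them. Section 4 constructs the programs on which the lower bounds of Section 5 are based. Sections 6 and 7 contain the comparison and some closing remarks.

## 2. Preliminaries

We fix a finite set of constructors containing $[\,]$, $[\cdot|\cdot]$ and two constants $0$ and $1$. Bit strings are identified with lists. The size of a term is its number of symbols, and the size of an atom is the largest size of an argument. The target predicate $c$ is binary; several inputs can be collected in a list. We write $[\nu]$ for $\{1,\dots,\nu\}$ when $\nu$ is a number.

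The next two definitions restate notions of [14]. We identify background knowledge with the finitely many partial functions that it defines on ground constructor terms.

**Definition 1.** A function is *increasing* if its value is never smaller than any of its arguments, and *decreasing* if its value is never larger than its largest argument. Background knowledge $\mathscr B$ consists of a set $\Delta_1$ of increasing functions and a set $\Delta_2$ of decreasing functions.

The *dependent set* $D(t)$ is the least set containing $t$ that is closed under taking subterms, components of preimages under $\Delta_1$, and images under $\Delta_2$. We call $\mathscr B$ *regular* if $|D(t)|$ is polynomially bounded in the size of $t$, and all these preimages and images can be computed in polynomial time.

**Definition 2.** A clause is *hierarchical* if

- (a) defined symbols are not nested,
- (b) symbols of $\Delta_1$ occur only in the head and symbols of $\Delta_2$ only in the body, and
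- (c) every argument in the body is a constructor term occurring in the head, or a symbol of $\Delta_2$ applied to such terms.

It is *hereditary* if, in addition, it has no defined symbols. Its *length* is the sum of the arities of all occurrences of predicate and defined symbols, where a nullary symbol counts as 1.

The class $\mathtt{Hier}(\mathscr B,k,l,m)$ consists of the programs with at most $k$ hierarchical clauses, each of length at most $l$ and with at most $m$ variable occurrences in its head. The *concept* $M(P)$ is the set of ground constructor atoms $c(t,t')$ derivable from $P$, with defined symbols evaluated according to $\mathscr B$.

Throughout, $\mathscr B$ is regular and $k,l,m$ are fixed. Constant factors may depend on all four. Constants hidden in exponents depend only on $\mathscr B$.

A clause is useless if its body calls a predicate that heads no clause. After deleting such clauses and renaming, we may assume that the predicates of a target come from a fixed finite stock.

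The first lemma is a form of Lemmas 4 and 6 of [14]. We include a proof because we need the exponent.

**Lemma 1.** *Given an atom $A=c(t,t')$ of size at most $n$, one can list in polynomial time a set $\mathrm{Cl}(A)$ of at most $K=O(n^{C(l+m)})$ clauses, where $C$ depends only on $\mathscr B$. These clauses are hierarchical and obey the bounds $l,m$, and they include every clause used in a derivation of $A$ from a program in $\mathtt{Hier}(\mathscr B,k,l,m)$.*

*Moreover, for any hierarchical $P$ obeying the bounds $l,m$, whether $A\in M(P)$ can be decided in time polynomial in $n$ and the size of $P$.*

**Proof.** Let $D$ be the dependent set of the two-element list $[t,t']$. (The union $D(t)\cup D(t')$ need not be closed under a binary decreasing function.) The set $D$ can be computed in polynomial time, and its members have size $O(n)$.

Suppose that a ground instance $H\theta$ of a head evaluates to an atom with arguments in $D$. Then every constructor subterm of $H\theta$ lies in $D$, and hence so does every evaluated argument of the body. By induction, all atoms in a derivation of $A$ have their arguments in $D$.

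Such an instance $H\theta$ arises from an atom over $D$ by replacing at most $l$ subterms with terms $f(s_1,\dots,s_r)$, where the $s_i$ lie in $D$ and number at most $l$ in total. This gives $(n|D|)^{O(l)}$ possibilities, each with $O(n)$ symbols. The head $H$ arises by replacing at most $m$ subterms of $H\theta$ with variables, in $O(n^m)$ ways up to renaming. The body is determined by at most $l$ symbols and at most $l$ subterms of $H$, in $O(n^l)$ ways. All these choices can be enumerated.

Finally, a clause has at most $m$ variables, and hence at most $|D|^m$ instances over $D$. Bottom-up evaluation of these instances decides membership. □

**Lemma 2.** *For fixed accuracy and confidence, $O(\log n)$ examples suffice for any rule that selects a consistent program in $\mathtt{Hier}(\mathscr B,k,l,m)$.*

**Proof.** On atoms $A_1,\dots,A_d$, a program behaves like its intersection with $\bigcup_i\mathrm{Cl}(A_i)$. So at most $(dK+1)^k$ labellings occur. If the atoms are shattered, then $2^d\le(dK+1)^k$, which gives $d=O(\log n)$. The claim follows from the sample bound of Blumer et al. [5], which is linear in the Vapnik–Chervonenkis dimension. □

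## 3. Reusable programs

In this section, we state what the next lesson requires of a learned program, and show that the requirement can be met in polynomial time.

**Definition 3.** A concept, or a program defining it, is *reusable* over $\mathscr B$ if the concept is the graph $\{c(t,t'):f(t)=t'\}$ of an increasing or decreasing partial function $f$, and $\mathscr B$ extended with $f$ is regular.

The first row of the table follows from Lemmas 1 and 2 by enumeration. The second follows from Lemma 2 by selecting a consistent program that is reusable.

**Theorem 1.** *Let $\mathscr B$ be regular, $l\ge6$ and $m\ge2$. There are a bound $Q=O(n^{Ck(l+m)})$ and an algorithm with the following properties, for every target $P^*\in\mathtt{Hier}(\mathscr B,k,l,m)$ and every distribution on atoms of size at most $n$.*

1. *It draws $O(Q\varepsilon^{-1}\log(Q/\delta))$ examples and runs in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*
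2. *It returns $P\in\mathtt{Hier}(\mathscr B,(k+1)Q,l,m)$, whose error is at most $\varepsilon$ with probability at least $1-\delta$.*
3. *Always $M(P)\subseteq M(P^*)$, and $P$ is reusable if $P^*$ is.*

**Proof.** Put $Q=(K+1)^k$. The algorithm keeps a list of candidate programs, initially just the empty program. Its hypothesis is the intersection of their concepts.

When a positive example $A$ is misclassified, it repeats the following step while some candidate $P'$ fails to derive $A$. Remove $P'$ and, if $|P'|<k$, insert all programs obtained by adding to $P'$ one new clause from $\mathrm{Cl}(A)$.

Some candidate is always a subset of $P^*$. Indeed, if $P'\subseteq P^*$ fails to derive $A$, then a derivation of $A$ from $P^*$ uses a clause of $\mathrm{Cl}(A)$ outside $P'$. So $|P'|<k$, and one of the inserted programs is again a subset of $P^*$. Hence the hypothesis is always contained in $M(P^*)$.

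The candidates ever created form a tree of depth at most $k$ in which each node has at most $K$ children. This tree has at most $Q$ nodes. Every mistake removes a node, so there are at most $Q$ mistakes.

As in [2], we stop after $\lceil\varepsilon^{-1}\ln((Q+1)/\delta)\rceil$ consecutive examples have been classified correctly. A hypothesis with error above $\varepsilon$ survives so long with probability at most $\delta/(Q+1)$. A union bound over the at most $Q+1$ hypotheses proves the claim on the error.

Let $P_1,\dots,P_r$ be the final candidates. Rename their predicates apart, writing $c_i$ for the copy of $c$ in $P_i$. Add the clauses

$$d_i(X,Y)\leftarrow c_i(X,Y),\ d_{i+1}(X,Y)\qquad(1\le i\le r),$$

where $d_1=c$ and the call to $d_{r+1}$ is omitted. The resulting program $P$ defines the intersection and obeys the stated bounds.

If $P^*$ is reusable, then $P$ defines a restriction of its function. A restriction remains increasing or decreasing, and its dependent sets can only be smaller. Its preimages or images are obtained from those of the target by the membership test of Lemma 1. Thus $P$ is reusable. □

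Our lower bounds apply to a much wider class of learners.

**Definition 4.** An *efficient learner* receives $n$ and at most $s(n)$ labelled examples, and returns a string $h$ of at most $b(n)$ bits. An associated evaluator decides from $n$, $h$ and an atom whether $h$ accepts the atom. Both are computed by circuits of size polynomial in $n$, and the learner may use random bits.

A hypothesis is *$v$-valued* if, for every $t$, it accepts at most $v$ atoms $c(t,t')$ of size at most $n$.

The learner is a *$v(n)$-valued learner* for $\mathtt{Hier}(\mathscr B,k,l,m)$ if the following holds for every **reusable** target in the class and every distribution on atoms of size at most $n$: with probability at least $0.9$, the hypothesis is $v(n)$-valued and has error at most $0.1$.

A polynomial-time learner that returns reusable, polynomial-time evaluable programs is a 1-valued learner. The bounds on its resources can be enforced on all inputs by cutting it off. Allowing time polynomial in the size of the target would make no difference, because our targets have $O(n)$ symbols.

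## 4. A family of hereditary programs

We now construct programs that accept whatever a given circuit accepts, except on one out of $n^{\Omega(k(l+m))}$ blocks of inputs. They are hereditary, and therefore hierarchical with respect to every $\mathscr B$.

We use the following predicate, which tests whether two lists have different lengths.

$$\mathtt{neq}([\,],[B|V])\leftarrow\qquad\mathtt{neq}([B|U],[\,])\leftarrow$$

$$\mathtt{neq}([B|U],[B'|V])\leftarrow\mathtt{neq}(U,V)$$

The next lemma is standard in substance. For elementary formal systems, compare Ikeda and Arimura [12].

**Lemma 3.** *Let $R$ be a polynomial-time decidable set of tuples $(w,u_1,\dots,u_r)$, where $w$ is a bit string and each $u_i$ is a suffix of $w$. Then some hereditary program defines exactly $R$.*

**Proof.** Datalog with negated input relations expresses every polynomial-time query on finite structures with a successor relation and first and last elements [17, 1]. Take the suffixes of $w$ as the universe, with a unary relation for "begins with 1". Pass $w$ to every predicate as an extra argument $W$. The input relations, equality and their complements are definable by list patterns and $\mathtt{neq}$.

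A Datalog rule $p(\bar X)\leftarrow\mathit{body}(\bar X,\bar Y)$, in which $\bar Y$ occurs only in the body, is replaced by the hereditary clauses

$$\begin{aligned}
p(W,\bar X)&\leftarrow q(W,\bar X,W,\dots,W),\\
q(W,\bar X,\dots,[B|Y_i],\dots)&\leftarrow q(W,\bar X,\dots,Y_i,\dots)\quad\text{for each }i,\\
q(W,\bar X,\bar Y)&\leftarrow\mathit{body}(W,\bar X,\bar Y),
\end{aligned}$$

where $q$ is new. These let each $Y_i$ range over the suffixes of $W$. A top clause checks, by the usual recursions, that $W$ is a bit string and that the other arguments are suffixes of it. □

**Definition 5.** Let $1\le a<\nu$. A *block* is an $a$-element subset $J$ of $[\nu]$. It is written as the increasing sequence of its elements, each in $\lceil\log_2(\nu+1)\rceil$ bits.

A Boolean circuit $V(J,x,w)$ with three groups of inputs is *$\nu$-small* if its description and each of the groups have fewer than $\nu$ bits. The description includes $a$ and the lengths of the groups.

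Write $\bar z$ for a string $z$ padded with $10\cdots0$ to length $\nu$. For a $\nu$-small circuit $V$, put

$$\zeta=\bar V\,0^\nu1\,0^\nu,\qquad A_V(J,x,w)=c(\bar x\bar J\zeta,\ \bar w\bar x\bar J\zeta).$$

These atoms have size $n=12\nu+3$. For a block $T$, define

$$L(V,T)=\{A_V(J,x,w): J\text{ is a block},\ J\ne T,\ V(J,x,w)=1\}.$$

**Lemma 4.** *There are absolute constants $k_0\ge1$, $l_0\ge6$ and $m_0\ge2$ with the following property. Let $k>k_0$, $l\ge l_0$, $m\ge m_0$ and*

$$a=(k-k_0)\cdot\max\{\lfloor l/2\rfloor-2,\ m-1\}.\tag{1}$$

*Then every $L(V,T)$ is defined by a hereditary program in $\mathtt{Hier}(\emptyset,k,l,m)$.*

*If, for every block $J\neq T$ and every $x$, at most one $w$ satisfies $V(J,x,w)=1$, then $L(V,T)$ is reusable over every regular $\mathscr B$.*

**Proof.** For $i\in[\nu]$, let $u_i=0^{i-1}1\,0^\nu$. This is a suffix of $\zeta$. The fixed part of the program derives $c(X,Y)$ if there are suffixes $Z,U$ of $Y$ such that

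$$\mathtt{ok}(Y,X,Z,U)\quad\text{and}\quad\mathtt{test}(U,Z).$$

The suffixes are searched as in Lemma 3.

The predicate $\mathtt{ok}$ says that $c(X,Y)=A_{V'}(J,x,w)$ for some small circuit $V'$ with $V'(J,x,w)=1$, that $Z$ is the corresponding string $\zeta$, and that $U=u_i$ for an *eligible* $i$. Eligibility is defined in the two cases below. In either case, Lemma 3 gives a program for $\mathtt{ok}$ that does not depend on $V,T,\nu$ or $a$. Choose $k_0,l_0,m_0$ to accommodate both versions of the fixed part, including $\mathtt{neq}$.

Split $T$ into $k-k_0$ parts $T_1,T_2,\dots$ of equal size. Each part is stored in one clause.

*Case 1: the parts have size $m-1$.* Call $i$ eligible if $i\notin J$. For each part $T_j$, add

$$\mathtt{test}([p_1,\dots,p_\nu|W],\zeta)\leftarrow$$

where $p_i$ is a fresh variable if $i\in T_j$, and $0$ otherwise. The head has $m$ variable occurrences, and $u_i$ matches its first argument exactly when $i\in T_j$. So a suitable $U$ exists exactly when $Z=\zeta$ and $T\setminus J\ne\emptyset$.

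*Case 2: the parts have size $r=\lfloor l/2\rfloor-2$.* Call $i$ eligible if $i\in J$. For $T_j=\{i_1,\dots,i_r\}$, add

$$\mathtt{test}_j(U,\zeta)\leftarrow\mathtt{neq}(U,u_{i_1}),\dots,\mathtt{neq}(U,u_{i_r}),\ \mathtt{test}_{j+1}(U,\zeta).$$

Here $\mathtt{test}_1=\mathtt{test}$, and the last clause omits the final call. These clauses are hereditary because each $u_i$ is a subterm of $\zeta$. Their length is at most $2r+4\le l$. A suitable $U$ exists exactly when $Z=\zeta$ and $J\setminus T\ne\emptyset$.

Since $|J|=|T|$, both conditions say that $V'=V$ and $J\ne T$. This proves the first claim.

Under the additional hypothesis, $L(V,T)$ is the graph of a function $f$, and $t$ is a subterm of $f(t)$. Hence $f$ is increasing and adds nothing to any dependent set. The only possible preimage of a string is found by dropping its first $\nu$ bits, and it is checked by evaluating $V$ and comparing $J$ with $T$. So regularity is preserved, with polynomial bounds independent of $V$ and $T$. □

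For $k\ge2k_0$, formula (1) gives $a\ge k(l+m)/18$.

## 5. Lower bounds

The idea of the main proof is as follows. We choose $V$ so that it is single-valued on every block except $T$, where it has exponentially many values. An efficient learner cannot tell $T$ from the other blocks that carry no probability. It must therefore largely avoid those blocks, while covering the blocks that do carry probability. To do so, it has to see and record which blocks are which.

### 5.1. Indistinguishable distributions

We first turn worst-case hardness into two distributions, by the minimax argument used in [13].

**Lemma 5.** *For each $\lambda$, let $U_0,U_1$ be disjoint sets of strings of a common length polynomial in $\lambda$. Suppose that no family of polynomial-size circuits separates them for all $\lambda$. Then, for every polynomial $S$, there are infinitely many $\lambda$ with distributions $\mu_0$ on $U_0$ and $\mu_1$ on $U_1$ such that*

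$$\bigl|\Pr_{u\sim\mu_1}[F(u)=1]-\Pr_{u\sim\mu_0}[F(u)=1]\bigr|\le1/S(\lambda)$$

*for every circuit $F$ of size at most $S(\lambda)$.*

**Proof.** Suppose that the conclusion fails for all large $\lambda$. If one of the sets is empty, a constant circuit separates them. Otherwise, consider the game in which one player chooses $(u_0,u_1)\in U_0\times U_1$, and the other chooses a circuit $F$ of size at most $S+1$ and gains $F(u_1)-F(u_0)$.

Against every mixed strategy of the first player, some circuit gains more than $1/S$. By the minimax theorem, there is a distribution on circuits with

$$\min_{u\in U_1}\mathbb E\,F(u)-\max_{u\in U_0}\mathbb E\,F(u)\ge1/S.$$

By Hoeffding's inequality and a union bound, the average of some polynomially many circuits is within $1/(3S)$ of $\mathbb E\,F(u)$ for every $u$. Comparing this average with a threshold separates $U_0$ from $U_1$, a contradiction. □

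**Remark 1** (*Replacing a sample*). Our experiments make random choices, draw polynomially many samples from $\mu_0$ and $\mu_1$, some accompanied by witnesses, and run a circuit on the results. The size of this circuit will be bounded by a polynomial in $\lambda$ that does not depend on $S$. We take $S$ larger than that polynomial.

Suppose that the witness of some sample is not used. Drawing that sample from the other distribution then changes the acceptance probability by at most $1/S$. Indeed, after fixing all other choices, samples and witnesses, we are left with a circuit to which Lemma 5 applies. If the circuit itself determines the distribution from which a later sample must come, we supply one sample from each, with witnesses, and let it select.

We also take $S$ larger than $\lambda$ times the number of replacements, so that they change the probability by at most $1/\lambda$ in total. The distributions need not be efficiently samplable.

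### 5.2. A relation that is single-valued on all blocks but one

Assume $\mathrm{UP}\not\subseteq\mathrm{P/poly}$. Fix a language in $\mathrm{UP}\setminus\mathrm{P/poly}$ and an unambiguous verifier for it whose witness length depends only on the instance length.

A *commitment* is a pair $(u,i)$, where $u$ is an instance of length $\lambda$ and $i$ is a position in a witness. An *opening* is a witness for $u$, and the *value* of the commitment is the $i$th bit of that witness. A commitment has at most one opening, and openings can be checked in polynomial time.

Let $U_e$ be the set of commitments with value $e$. Circuits separating $U_0$ from $U_1$ would compute a candidate witness bit by bit, and verifying it would decide the language. Hence Lemma 5 applies. To *commit to* a string means to draw, for each of its bits $e$, an independent sample from $\mu_e$.

The following is Blum's protocol [4], arranged so that answers consist only of openings.

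**Definition 6.** Let $G$ be a directed graph on $[g]$. A *round* is a sequence of commitments, one for each bit of a table $\pi$, a $g\times g$ Boolean matrix $E$ and a table $\sigma$.

- A *correct answer to challenge 0* opens $\pi$ and $E$, and shows that $\pi$ is a permutation and $E$ is the adjacency matrix of $\pi(G)$.
- A *correct answer to challenge 1* opens $\sigma$ and the entries $E(i,\sigma(i))$, and shows that $\sigma$ is a $g$-cycle and that these entries are 1.

The openings are listed in a fixed order and padded with zeros to a common length. Let $x$ consist of $\lambda$ rounds, and let $w$ consist of a challenge and an answer for each round. We say that $G$ *accepts* $(x,w)$ if all the answers are correct.

**Definition 7.** The distribution $\mathrm{Sim}(G)$ on pairs $(x,w)$ is generated independently for each round, starting with a uniform challenge.

- For challenge 0, choose a uniform permutation $\pi$, let $E$ be the adjacency matrix of $\pi(G)$, and fill $\sigma$ with zeros.
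- For challenge 1, fill $\pi$ with zeros and $E$ with ones, and choose a uniform $g$-cycle $\sigma$.

Then commit to $\pi,E,\sigma$ and give the correct answer.

Every pair generated in this way is accepted by $G$.

**Lemma 6.** *Let the size of $G$ be bounded by a fixed polynomial in $\lambda$.*

1. *If $G$ is not Hamiltonian, then for each $x$ it accepts at most one pair $(x,w)$.*
2. *Let $G$ be Hamiltonian. Let $F$ be a circuit, of size bounded by a fixed polynomial in $\lambda$, that accepts at most $v$ pairs $(x,w)$ for each $x$. With $S$ chosen as in Remark 1, $F$ accepts a pair drawn from $\mathrm{Sim}(G)$ with probability at most $v2^{-\lambda}+1/\lambda$.*

**Proof.** (1) Openings are unique, so a round has at most one correct answer to each challenge. Correct answers to both challenges would show that $\sigma$ is a Hamiltonian cycle of $\pi(G)$.

(2) Fix a Hamiltonian cycle $\rho$ of $G$, viewed as a permutation, and consider a second distribution. In each round, choose $\pi$ uniformly and commit to $\pi$, the adjacency matrix of $\pi(G)$, and $\sigma=\pi\rho\pi^{-1}$. Only then choose uniform challenges and answer them.

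Given $x$, the $2^\lambda$ sequences of challenges are equally likely and give different strings $w$. So $F$ accepts with probability at most $v2^{-\lambda}$.

Given the challenges, the opened positions and their values have the same distribution here as in $\mathrm{Sim}(G)$. For challenge 0 this is immediate. For challenge 1 it holds because $\pi\rho\pi^{-1}$ is a uniform $g$-cycle and the opened entries are 1. We can thus couple the choices so that only the values of unopened commitments differ. Replacing these one at a time changes the acceptance probability by at most $1/\lambda$. □

### 5.3. The main theorem

**Theorem 2.** *Assume $\mathrm{UP}\not\subseteq\mathrm{P/poly}$. Let $\mathscr B$ be regular, possibly empty. Let $k>k_0$, $l\ge l_0$, $m\ge m_0$, and let $a$ be given by (1). There is $\gamma>0$ such that, for every polynomial $v$, every efficient $v(n)$-valued learner for $\mathtt{Hier}(\mathscr B,k,l,m)$ satisfies*

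$$s(n)\ge\gamma n^a\quad\text{and}\quad b(n)\ge\gamma n^a$$

*for infinitely many $n$.*

**Proof.** *The circuits.* Let $\kappa$ be a sequence of commitments, one for each bit in the encoding of a block. The statement "$\kappa$ can be opened to the encoding of $J$" is in NP. By NP-completeness of the directed Hamiltonian cycle problem, we can compute in polynomial time a graph $G(\kappa,J)$ that is Hamiltonian exactly when this statement holds. By stretching a vertex into a path, we make the number of vertices depend only on the input lengths.

Let $V_\kappa(J,x,w)$ be a circuit that tests whether $G(\kappa,J)$ accepts $(x,w)$. Its description is computable from $\kappa$ in polynomial time.

As long as blocks have at most $\lambda$ bits, the description and the inputs of $V_\kappa$ are bounded by a fixed polynomial in $\lambda$. Choose $d$ larger than its degree, and put $\nu=\lambda^d$ and $n=12\nu+3$. Blocks then have $O(\log\lambda)$ bits, so $V_\kappa$ is $\nu$-small for large $\lambda$.

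Fix a learner. All experiments below are now carried out by circuits of fixed polynomial size. Choose $S$ as in Remark 1, and let $\lambda$ be a large value supplied by Lemma 5.

Put $N=\lfloor\frac12\binom\nu a\rfloor$, and fix $2N$ distinct blocks $J_{j,e}$, for $j\in[N]$ and $e\in\{0,1\}$. A *random atom of block $J$* is $A_{V_\kappa}(J,x,w)$ with $(x,w)$ drawn from $\mathrm{Sim}(G(\kappa,J))$. For a hypothesis $h$, let $p_{j,e}$ be the probability that $h$ accepts a random atom of block $J_{j,e}$. This number is a function of $\kappa$ and $h$.

*First experiment.* Choose $y\in\{0,1\}^N$ and $j^*\in[N]$ uniformly and independently. Put

$$T=J_{j^*,\,1-y_{j^*}},$$

and obtain $\kappa$ by committing to $T$. Generate each example by choosing $j\in[N]$ uniformly and drawing a random atom of block $J_{j,y_j}$. Label all examples positive, and run the learner to obtain $h$. Define

$$\alpha=\mathbb E\Bigl[\frac1N\sum_jp_{j,y_j}\Bigr],\qquad\beta=\mathbb E\bigl[p_{j^*,\,1-y_{j^*}}\bigr].$$

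The graph $G(\kappa,J)$ is Hamiltonian exactly when $J=T$. By Lemmas 6(1) and 4, $L(V_\kappa,T)$ is a reusable concept in the class. It contains every possible example, because $T$ is none of the blocks $J_{j,y_j}$. The guarantee of the learner therefore applies, and gives

$$\alpha\ge0.9\cdot0.9=0.81.$$

With probability at least $0.9$, the hypothesis is $v(n)$-valued. In that case, apply Lemma 6(2) to the circuit that evaluates $h$ on $A_{V_\kappa}(T,x,w)$. This is possible because the first argument of that atom does not depend on $w$, while the second determines $w$. We obtain

$$\beta\le0.1+v(n)2^{-\lambda}+1/\lambda=0.1+o(1).$$

*Second experiment.* Proceed in the same way, but obtain $\kappa$ by committing to a string of zeros.

Each of $\alpha$ and $\beta$ is the acceptance probability of a process that generates examples, runs the learner and tests $h$ on one more atom. This process never uses the openings of $\kappa$. By Remark 1, each quantity changes by at most $1/\lambda$.

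Now $j^*$ is independent of $(y,\kappa,h)$. Hence, in the second experiment and for large $\lambda$,

$$\mathbb E\Bigl[\frac1N\sum_j\bigl(p_{j,y_j}-p_{j,1-y_j}\bigr)\Bigr]=\alpha-\beta\ge0.7.\tag{2}$$

*The information in the hypothesis.* We remain in the second experiment, where $y$ is independent of $\kappa$. Let $\hat y_j$ be the bit $e$ that maximizes $p_{j,e}$, with ties resolved as 0. It is determined by $\kappa$ and $h$.

The $j$th summand in (2) is at most 1, and it is at most 0 when $\hat y_j\ne y_j$. So the average over $j$ of $\Pr[\hat y_j\ne y_j]$ is at most $0.3$. Write $H$ for entropy, $H_2$ for binary entropy and $I$ for mutual information. Fano's inequality and concavity give

$$H(y\mid\kappa,h)\le\sum_jH(y_j\mid\hat y_j)\le N\,H_2(0.3)<0.9N.$$

Thus $I(y;h\mid\kappa)>N/10$.

On the other hand, $h$ has at most $b(n)$ bits, so $I(y;h\mid\kappa)\le b(n)+1$. Moreover, given $\kappa$, an example depends on $y$ only through the pair $(j,y_j)$, and the indices $j$ are independent of $y$. By the data processing inequality, $I(y;h\mid\kappa)\le s(n)$.

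Both $s(n)$ and $b(n)+1$ therefore exceed $N/10$. Since $N=\Theta(n^a)$, the theorem follows. □

**Corollary 1.** *Under the hypotheses of Theorem 2, fix any $l'$ and $m'$. An efficient $v(n)$-valued learner that returns programs in $\mathtt{Hier}(\mathscr B,k'(n),l',m')$ has $k'(n)\ge\gamma' n^{a-1}$ for some $\gamma'>0$ and infinitely many $n$.*

**Proof.** By the proof of Lemma 1, a clause used to derive an atom of size at most $n$ has $O(n)$ symbols. Delete all larger clauses and renumber the predicates and variables. As the output has polynomial size, each remaining clause takes $O(n)$ bits. The result is polynomial-time evaluable by Lemma 1. Apply Theorem 2 with $b(n)=O(nk'(n))$. □

### 5.4. When logarithmically many examples suffice

For single-valued hypotheses, a nearly linear bound follows from a weaker assumption, and that assumption cannot be dropped. The proof offers the hypothesis a choice between two uniquely satisfiable formulas, a device used in [8]; see also [11].

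**Theorem 3.** *Let $\mathscr B$ be regular, $k>k_0$, $l\ge l_0$ and $m\ge m_0$.*

1. *If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then for every $\eta>0$, every efficient 1-valued learner for $\mathtt{Hier}(\mathscr B,k,l,m)$ has $s(n)\ge n^{1-\eta}$ for infinitely many $n$.*
2. *If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then there is an efficient (nonuniform) 1-valued learner that uses $O(\log n)$ examples and returns at most $k$ clauses.*

**Proof.** (1) Among formulas encoded by $\lambda$ bits, let $U_0$ consist of the unsatisfiable ones and $U_1$ of those with exactly one satisfying assignment. Assignments are padded with zeros to $\lambda$ bits. By the Valiant–Vazirani reduction [20], polynomial-size circuits separating these sets would give $\mathrm{NP}\subseteq\mathrm{P/poly}$. So Lemma 5 and Remark 1 apply.

Let $N=\lambda^r$ for a constant $r$, and fix distinct blocks $J_0,\dots,J_N$. Given formulas $\varphi_{j,e}$ for $j\in[N]$ and $e\in\{0,1\}$, define a circuit $V$ with empty second input. It accepts exactly when its first input is some $J_j$ with $j\ge1$, and its third input is a bit $e$ followed by a satisfying assignment of $\varphi_{j,e}$.

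This circuit has a description of $N\cdot\mathrm{poly}(\lambda)$ bits. For large $\lambda$, it is $\nu$-small with $\nu=\lambda^{r+d}$, where $d$ is an absolute constant. There are enough blocks, since $\binom\nu a\ge\nu>N$. Put $n=12\nu+3$.

Choose $y\in\{0,1\}^N$ and $j^*\in[N]$ uniformly. Draw $\varphi_{j,y_j}$ from $\mu_1$ and $\varphi_{j,1-y_j}$ from $\mu_0$, independently. Let $A_j$ be the atom of block $J_j$ given by $y_j$ and the satisfying assignment of $\varphi_{j,y_j}$. We follow the probability that $h$ accepts $A_{j^*}$ through three experiments.

(i) Give the learner positive examples drawn uniformly from $A_1,\dots,A_N$. They belong to the reusable target $L(V,J_0)$. So the probability is at least $0.81$.

(ii) Draw the examples uniformly from the $A_j$ with $j\neq j^*$ instead. This changes the distribution of the sample by at most $s(n)/N$ in total variation. So the probability is at least $0.81-s(n)/N$.

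(iii) In addition, draw $\varphi_{j^*,1-y_{j^*}}$ from $\mu_1$. Its satisfying assignment is never used, so the probability changes by at most $1/\lambda$.

In (iii), the examples belong to the reusable target $L(V,J_{j^*})$. Hence $h$ is 1-valued with probability at least $0.9$. Both formulas with index $j^*$ now have the same distribution, so $y_{j^*}$ is independent of $j^*$, the formulas and $h$. Thus $A_{j^*}$ is a uniform choice between two atoms with the same first argument. It is accepted with probability at most $0.9/2+0.1=0.55$.

It follows that $s(n)\ge(0.26-1/\lambda)N\ge N/4$ for infinitely many $\lambda$. Choosing $r$ with $r/(r+d)>1-\eta$ proves the claim.

(2) Draw the $O(\log n)$ examples required by Lemma 2. Enumerate all programs of at most $k$ clauses taken from the sets $\mathrm{Cl}(A)$ of the positive examples. One of them is a consistent subprogram of the target, and is therefore 1-valued.

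By Lemma 1, failure to be 1-valued on atoms of size at most $n$ is an NP property. Under the assumption, it can be tested by polynomial-size circuits. Return the first consistent program that passes the test. □

## 6. Comparison with related works

The learnability results of [15, 21, 14] produce a consistent program with a bounded number of clauses. Theorem 1 supplies the additional guarantee needed to make the output background knowledge. Under $\mathrm{UP}\not\subseteq\mathrm{P/poly}$, Corollary 1 shows that no better search order or selection rule can give this guarantee with bounded $k,l,m$ in the output, once the target parameters are large enough. The obstacle appears in the first lesson, and for targets that do not enlarge any dependent set.

Our lower bounds relate to the closest general results as follows.

(i) Decatur et al. [7] obtained gaps between efficient and unrestricted sample complexity under cryptographic assumptions. Blanc et al. [3] obtained arbitrary polynomial gaps assuming that NP requires exponential time. These results concern ordinary PAC learning of specially constructed classes. Theorem 2 needs only superpolynomial worst-case circuit hardness, though for UP, and concerns an existing class in which consistent hypotheses are easy to find. It demands more of the hypothesis, so it does not imply their results.

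(ii) Garg et al. [10] showed, assuming one-way functions, that efficient learners may need polynomially more parameters than unrestricted ones. Their argument hides a short description of the labelling function. In our setting, a short accurate hypothesis can be found efficiently, and all examples in the hard distributions are positive. What the learner is forced to record is the support of the distribution.

(iii) Hemaspaandra et al. [11] showed that the polynomial hierarchy collapses if every NP multivalued function has a single-valued NP refinement. Dell et al. [8] derived $\mathrm{NP}\subseteq\mathrm{P/poly}$ from efficient witness isolation with a sufficiently large constant success probability. These are impossibility results. In our problem, the examples make the task feasible, and Theorems 1 and 2 determine how many are needed, up to a constant factor in the exponent.

## 7. Concluding remarks

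We have shown that the output of a lesson can be made reusable in polynomial time whenever the target is reusable. If $\mathrm{UP}\not\subseteq\mathrm{P/poly}$ and $k,l,m$ are large enough, doing so raises the number of examples from logarithmic, and the number of clauses from constant, to $n^{\Theta(k(l+m))}$ for infinitely many $n$.

The results have three limitations. Theorem 1 preserves the existence of a polynomial-time solver for the learned function, but does not construct one from the examples. The targets in Theorem 2 are easy to solve from value to argument, which is what [14] requires of an increasing function, but we do not claim that they are easy to compute in the other direction. Finally, these targets contain constructor terms of size $\Theta(n)$, so the lower bounds do not cover the variant with terms of bounded size suggested at the end of [14].

We leave open whether the full exponent of Theorem 2 follows from $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and how small $k_0,l_0,m_0$ can be made.
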